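# EFX for Chores Over Graphs: A Characterization for General Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Payan, Sengupta and Viswanathan proposed requiring *envy-freeness up to any item* (EFX) only between agents who are adjacent in a graph $G$. We determine exactly which graphs guarantee such a $G$-EFX allocation of indivisible chores under general monotone costs. A connected undirected graph does so if and only if it is a star. A directed graph does so if and only if it has a terminal strong component whose cycles all pass through one vertex.

On every other graph, the usual relaxations fail as well. For every $k$ and every $\varepsilon>0$, there are submodular (in fact weighted coverage) costs under which no partial allocation of an $\varepsilon$ fraction of the chores is envy-free up to any $k$ chores along the edges. With supermodular costs, this remains true for any prescribed approximation factor. The result covers all paths on at least four agents, all cycles, and all complete graphs on at least three agents. Our instances are not additive, and we do not settle the corresponding questions for additive costs or for goods.

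## 1 Introduction

Indivisible items often cannot be divided without envy, so much of fair division concerns weaker guarantees. For chores, an allocation is *envy-free up to one chore* (EF1) if an envious agent can end her envy by dropping some chore from her bundle. It is *envy-free up to any chore* (EFX) if dropping an arbitrary chore suffices. EF1 allocations exist for all monotone costs [4]. EFX allocations need not exist [7, 8, 10].

These counterexamples let every agent compare herself with every other. Payan, Sengupta and Viswanathan [12] place the agents on a graph and keep only the comparisons along its edges. For goods with general valuations, they obtain EFX on stars, on the three-edge path $P_4$, and on generalizations of both. For additive chores they recover the star results, and they point out that their generalization of $P_4$ is hard to carry over. They also show that diameter at least four restores existence for lexicographic goods and chores, which suggests that sparse graphs can remove obstacles present on complete ones.

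This raises a classification problem: *which graphs guarantee an EFX allocation?* We solve it for chores with general costs. The guarantee holds exactly when a single agent can cut and the others can choose.

### 1.1 Our Contributions

We allow comparisons to be one-directional, so $G$ is a directed graph. A *terminal component* is a strongly connected component with no outgoing arc. A *hub* of a component is a vertex whose deletion leaves that component without directed cycles. EF$k$X is the relaxation of EFX in which any $k$ chores are dropped instead of one.

**Theorem 1.1.** *Let $G$ be a directed graph on $n$ agents.*

*(a) If some terminal component of $G$ has a hub, then every chore instance with monotone costs has a complete $G$-EFX allocation.*

*(b) Suppose no terminal component has a hub. For every integer $k\ge1$ and every $\varepsilon\in(0,1]$, there is an instance with*
$$m=O\!\left(kn^5\varepsilon^{-2}\log^2(n/\varepsilon)\right)$$
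*chores and weighted coverage costs in which every partial $G$-EF$k$X allocation assigns fewer than $\varepsilon m$ chores. For every $\alpha\ge1$, there are also monotone supermodular costs on these chores for which every partial $\alpha$-approximate $G$-EF$k$X allocation assigns fewer than $\varepsilon m$ chores.*

**Corollary 1.2.** *An undirected graph $G$ admits a complete $G$-EFX allocation for all monotone chore costs if and only if one of its connected components is a star. Here a single vertex and a single edge count as stars.*

Part (a), proved in Section 3, combines known arguments. Our main contribution is part (b), proved in Section 4. It has three consequences for general costs.

- **Sparsity does not restore existence.** EFX can fail on every tree other than a star, whatever its diameter. To our knowledge, no counterexample was known on any connected non-complete graph.
- **Goods and chores differ already on $P_4$.** The existence results of [12] for $P_4$ and for cores with two valuation types have no analogue for chores with general costs.
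- **Leaving chores unassigned does not help.** For monotone goods, EFX can always be achieved by withholding fewer than $n$ items [6]. For chores, even three agents on a triangle may have to leave all but an arbitrarily small fraction unassigned, and the same holds for EF$k$X.

## 2 Preliminaries and Notation

There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m$ chores. Agent $i$ has a *cost function* $c_i:2^M\to\mathbb R_{\ge0}$ with $c_i(\varnothing)=0$. This is the negative of her valuation in the notation of [12]. Costs are always *monotone*: $c_i(S)\le c_i(T)$ whenever $S\subseteq T$. They are *general* if nothing more is assumed.

A cost function $c$ is *submodular* if $c(S)+c(T)\ge c(S\cup T)+c(S\cap T)$ for all $S,T$. It is *supermodular* if the reverse inequality always holds. It is a *weighted coverage* function if each chore covers some features from a finite, nonnegatively weighted set, and $c(S)$ is the total weight of the features covered by $S$. Weighted coverage functions are submodular.

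A *partial allocation* is a tuple $X=(X_1,\dots,X_n)$ of disjoint subsets of $M$, called *bundles*. It is *complete* if their union is $M$.

### 2.1 EFX and its Relaxations

Let $G=(N,E)$ be a directed graph without loops. An arc $(i,j)$ means that $i$ compares her bundle with that of $j$. An undirected edge stands for two opposite arcs.

For $\alpha\ge1$ and an integer $k\ge1$, a partial allocation $X$ is *$\alpha$-approximate $G$-EF$k$X* if
$$c_i(X_i\setminus T)\le\alpha\, c_i(X_j)\qquad\text{for all }(i,j)\in E\text{ and all }T\subseteq X_i\text{ with }|T|=k.$$
It is *$G$-EF$k$X* if this holds with $\alpha=1$, and *$G$-EFX* if also $k=1$.

Some authors only test the removal of chores with positive marginal cost. All marginal costs in our counterexamples are positive, so Theorem 1.1 holds under either convention.

### 2.2 Terminal Components

Every vertex has a directed path to some terminal component. If $j$ lies in a terminal component $H$, an *observer* of $j$ is an agent $i\in H$ with $(i,j)\in E$.

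A component with one or two vertices always has a hub. Hence a terminal component without a hub has at least three vertices, and each of them has an observer.

The main text gives the construction and proof sketches. Complete proofs are in the Appendices.

## 3 The Star and its Directed Generalization

We start with identical costs. The following fact is due to Barman, Narayan and Verma [3]. Appendix A includes a short proof for completeness.

**Lemma 3.1.** *For every monotone cost function $c$ and every $h\ge1$, there is a partition $(Y_1,\dots,Y_h)$ of $M$, possibly with empty parts, such that $c(Y_a\setminus\{o\})\le c(Y_b)$ for all $a,b$ and all $o\in Y_a$.*

The star protocol of [12] now extends to directed graphs.

**Proposition 3.2.** *If a terminal component $H$ of $G$ has a hub, then a complete $G$-EFX allocation exists for general costs.*

*Proof sketch.* The hub cuts $M$ into $|H|$ bundles using Lemma 3.1. The other agents of $H$ choose in a topological order, and the hub takes the last bundle. Agents outside $H$ receive nothing. ∎

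## 4 The Three-Edge Path and All Remaining Graphs

In Sections 4.1–4.3, no terminal component of $G$ has a hub, and $k\ge1$ is fixed.

We will have all agents score bundles on one common scale, with the following property. Whenever an agent $j$ in a terminal component holds a large bundle, she can drop $k$ chores and still score it at least as high as *some observer* scores the whole bundle. Going repeatedly from an agent to such an observer produces a cycle. Fairness forces the scores along this cycle to be equal, but disjoint nonempty bundles will never have equal scores.

### 4.1 Precedence Lists

Consider the path $1-2-3-4$. Each bundle will have a base level shared by all agents, and some agents may see it *raised* by one level. An agent holding a large bundle will always be able to drop $k$ chores without falling below its base level. So the property above needs attention only when all her observers see the bundle raised.

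For a middle agent, we arrange that this never happens. For the leaf $1$, we arrange that a bundle raised for agent $2$ is raised for agent $1$ with $k$ chores to spare, and symmetrically for the leaf $4$. The next lemma supplies this pattern in general. It is the only step that uses the absence of a hub in an essential way.

**Lemma 4.1.** *There are integers $p_v(i)\in\{0,\dots,n\}$ for $v,i\in N$, with $p_v(v)=1$, that satisfy the following. For every $v\in N$ and every $j$ in a terminal component, some observer $i$ of $j$ has*
$$p_v(i)=0\qquad\text{or}\qquad p_v(i)<p_v(j).$$

*Proof sketch.* Start a list with $v$, and keep appending agents of terminal components whose observers are all listed. Let $p_v(i)$ be the position of $i$, or $0$ if $i$ is unlisted. The condition can fail only for $j=v$, and in that case $v$ is a hub. ∎

**Example 4.2.** On $P_4$, the values $p_v(i)$ are as follows.

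| | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| $v=1$ | 1 | 0 | 0 | 0 |
| $v=2$ | 2 | 1 | 0 | 0 |
| $v=3$ | 0 | 0 | 1 | 2 |
| $v=4$ | 0 | 0 | 0 | 1 |

### 4.2 The Instance

Let $q\ge2n$ be an integer, to be chosen later, and set
$$K=kn+1,\qquad t=\left\lceil n\ln(3nq^2)\right\rceil.$$
There are $q$ *kinds* of chores, with $qK$ chores of each kind, so $m=Kq^2$. Number the chores $1,\dots,m$ arbitrarily.

We think of $K$ chores of one kind as a *block*. For a bundle $S$ with $s_a$ chores of kind $a$, define:

- its *block vector* $x(S)=(\lfloor s_1/K\rfloor,\dots,\lfloor s_q/K\rfloor)\in\{0,\dots,q\}^q$;
- its *base level* $b(S)=\sum_a x_a(S)$;
- its *deficit* $d(S)=K-\max_a(s_a\bmod K)$, which lies in $\{1,\dots,K\}$;
- its *top* $\operatorname{top}(S)$, the largest number of a chore in $S$, with $\operatorname{top}(\varnothing)=0$.

The deficit measures how close $S$ is to completing another block. We call a vector *wide* if it has at least $t$ nonzero coordinates, and a bundle *wide* if its block vector is wide. In particular, $S$ is wide whenever $b(S)\ge tq$.

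Next we label block vectors with agents. Let $\mathbf 1_a$ denote the $a$-th unit vector.

**Lemma 4.3.** *There is a labeling $\chi:\{0,\dots,q\}^q\to N$ with the following property. For every wide vector $x$ and every $j\in N$, some coordinate $a$ has $x_a\ge1$ and $\chi(x-\mathbf 1_a)=j$.*

*Proof sketch.* Label at random and apply the Lovász Local Lemma, as in the polychromatic colorings of Erdős and Lovász [9]. ∎

Fix such a labeling. For a bundle $S$ with label $v=\chi(x(S))$, its *level* for agent $i$ is
$$f_i(S)=\begin{cases}b(S)+1&\text{if }d(S)\le k\,p_v(i),\\ b(S)&\text{otherwise.}\end{cases}\tag{1}$$
Since $d(S)\ge1$, an agent with $p_v(i)=0$ never sees $S$ raised. The *score* of $S$ for agent $i$ is the pair
$$\sigma_i(S)=\big(f_i(S),\operatorname{top}(S)\big).$$
Scores are compared lexicographically, including scores of different agents.

**Lemma 4.4.** *If $S\subseteq S'$, then $\sigma_i(S)\le\sigma_i(S')$ for every agent $i$.*

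*Proof sketch.* An added chore either completes a block, or keeps the label and does not increase the deficit. ∎

We can now establish the property announced at the start of this section.

**Lemma 4.5.** *Let $j$ lie in a terminal component, and let $S$ be a wide bundle. There are an observer $i$ of $j$ and a set $T\subseteq S$ of $k$ chores, not containing the top chore of $S$, such that*
$$\sigma_j(S\setminus T)\ge\sigma_i(S).$$

*Proof sketch.* Take the observer $i$ given by Lemma 4.1 for the label of $S$. If $S$ is not raised for $i$, drop chores of the kind given by Lemma 4.3. Should this break a block, the new bundle has label $j$ and is raised for $j$. If $S$ is raised for $i$, then $j$ comes later in the list. She can therefore drop $k$ chores from the fullest incomplete block and still see the bundle raised. ∎

### 4.3 Fair Allocations Are Small

Call a partial allocation $X$ *admissible* if
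$$\sigma_i(X_i\setminus T)\le\sigma_i(X_j)\qquad\text{for all }(i,j)\in E\text{ and all }T\subseteq X_i\text{ with }|T|=k.\tag{2}$$

**Proposition 4.6.** *Every bundle of an admissible partial allocation has fewer than $Kq(t+2)$ chores.*

*Proof sketch.* Base levels fall by at most two along an arc. One large bundle therefore makes every bundle in some terminal component wide. Lemma 4.5 and (2) then give a cycle of equal scores, so two disjoint bundles have the same top chore. ∎

It remains to turn scores into costs. Representing monotone orders by weighted coverage functions is due to Akrami et al. [1]. We prove the version we need in Appendix B.

**Lemma 4.7.** *Let $\sigma$ be a monotone map from $2^M$ to a linearly ordered set, and let $\alpha\ge1$. There are a weighted coverage cost function $c$ and a supermodular cost function $c'$, both with positive marginal costs, such that*
$$\sigma(S)>\sigma(S')\quad\Longrightarrow\quad c(S)>c(S')\ \text{ and }\ c'(S)>\alpha\,c'(S').$$

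*Proof sketch.* Rank all bundles consistently with $\sigma$, and use weights that are exponential in the rank. ∎

With these costs, every fair partial allocation is admissible. By Proposition 4.6, it assigns less than an $n(t+2)/q$ fraction of the chores. Since $t$ grows logarithmically in $q$, taking $q$ large proves Theorem 1.1(b). For fixed $n$ and $k$, only $O(\sqrt m\log m)$ of the $m$ chores can be assigned.

### 4.4 Undirected Graphs

In an undirected graph, the terminal components are the connected components, and each edge is a directed cycle of length two. A vertex is therefore a hub exactly when it meets every edge of its component. Such a vertex exists exactly when the component is a star. Corollary 1.2 follows from Theorem 1.1 with $k=1$ and $\varepsilon=1$.

If $G$ has minimum degree at least two, every list in the proof of Lemma 4.1 has a single entry, so the instance does not depend on $G$. One instance therefore rules out all such graphs on $n$ agents at once.

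## 5 Previous Work

EFX was introduced for goods by Caragiannis et al. [5]. Plaut and Roughgarden [13] proved existence for identical monotone valuations and, by cut-and-choose, for two agents. Akrami et al. [1] showed that complete EFX allocations of goods can fail to exist for three agents with weighted coverage valuations.

The graph model is due to Payan, Sengupta and Viswanathan [12]. Li [11] recently proved existence on the four-cycle for additive goods.

The closest results to ours are counterexamples for chores on complete graphs. Christoforidis and Santorinaios [8] ruled out EFX, and any bounded approximation of it, for three agents with superadditive costs. Christoforidis [7] obtained counterexamples with weighted coverage costs. He and Tao [10] obtained additive counterexamples for every $n\ge4$. They trace the failure to the lack of a bundle that is costly enough for all agents yet only just costly enough for its holder. Lemma 4.5 imposes a form of this obstacle on every wide bundle, using only the holder's observers. These earlier counterexamples concern complete allocations and the removal of one chore.

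Barman, Narayan and Verma [3] showed that approximate EF$k$X for chores can be incompatible with Pareto efficiency. Our impossibility needs no efficiency requirement. Zhou and Wu [14] noted that it was unknown whether the partial-allocation guarantees for goods, such as that of Chaudhury et al. [6], extend to chores. Theorem 1.1 shows that they do not for general costs.

## 6 Discussion and Conclusion

For chores with general costs, graphs fall into two classes. On one, cut-and-choose gives a complete and exact EFX allocation. On the other, no guarantee survives even if we allow $k$ dropped chores, an approximation factor, and any fixed fraction of unassigned chores, all together. In particular, no version of the sweeping algorithm of [12] can always succeed for general chores on a path with four or more agents.

Several questions remain. Our costs are not additive, and the classification for additive chores may be different. The unbounded inapproximability is proved for supermodular costs only. The labeling $\chi$ is probabilistic, and we do not know the smallest counterexample on $P_4$. Finally, our argument excludes all large partial allocations, which always exist for goods [6]. Deciding whether goods admit $G$-EFX allocations on all paths will therefore need a different idea.

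## Appendix A: Proofs from Section 3

**Proof of Lemma 3.1.** Given a partition into $h$ bundles, let $\mu$ be the least cost of a bundle, and call the bundles of cost $\mu$ *light*. Choose a partition that maximizes $\mu$. Subject to this, minimize the number of light bundles. Subject to both, maximize the total number of chores in light bundles.

Suppose $c(Y_a\setminus\{o\})>\mu$ for some $o\in Y_a$. Then $Y_a$ is not light. Move $o$ to a light bundle $Y_b$. The bundle $Y_a\setminus\{o\}$ still costs more than $\mu$.

If $c(Y_b\cup\{o\})>\mu$, then either the least cost rises, or it stays the same and there are fewer light bundles. If $c(Y_b\cup\{o\})=\mu$, the first two quantities are unchanged and the light bundles gain a chore. Each case contradicts the choice of partition. ∎

**Proof of Proposition 3.2 and Theorem 1.1(a).** Let $v$ be a hub of $H$. Apply Lemma 3.1 to $c_v$ with $h=|H|$. Since $H-v$ is acyclic, we can order its agents so that $i$ precedes $j$ for each of its arcs $(i,j)$. Put $v$ last. In this order, each agent takes a remaining bundle of least cost to her.

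Agents outside $H$ receive empty bundles and have no constraints. If $i\in H-v$ and $(i,j)\in E$, then $j\in H$ because $H$ is terminal. Thus $j$ chooses after $i$, and $c_i(X_i)\le c_i(X_j)$. All arcs leaving $v$ also stay in $H$, so her constraints hold by Lemma 3.1. ∎

## Appendix B: Proofs from Section 4

**Proof of Lemma 4.1.** For each $v\in N$ we build a list $L_v$ of distinct agents, starting with $v$. If $v$ lies in no terminal component, the list ends there. If $v$ lies in a terminal component, we repeatedly append an unlisted agent of that component whose observers are all listed, until no such agent remains. Let $p_v(i)$ be the position of $i$ in $L_v$, or $0$ if $i\notin L_v$. Then $p_v(v)=1$.

Let $j$ lie in a terminal component $H$, and recall that $j$ has at least one observer. If some observer is missing from $L_v$, we are done. So suppose all observers of $j$ are listed. Then $L_v$ meets $H$, which forces $v\in H$ and $L_v\subseteq H$. Since the list cannot be extended, $j$ is listed too.

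If $j\ne v$, then $j$ was appended after all her observers. Any observer $i$ then has $p_v(i)<p_v(j)$.

If $j=v$, then all observers of every listed agent are listed. Hence no arc goes from $H\setminus L_v$ to $L_v$. Since $H$ is strongly connected, $L_v$ contains all of $H$. Every arc of $H$ that enters an agent other than $v$ goes forward in the list, so $H-v$ is acyclic. This makes $v$ a hub, a contradiction. ∎

**Proof of Lemma 4.3.** We use the symmetric Local Lemma [2, 9]: if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ of the others, and $ep(\Delta+1)\le1$, then with positive probability none of them occurs.

Label the vectors independently and uniformly from $N$. For a wide vector $x$, let $B_x$ be the event that some agent is missing from the labels of the vectors $x-\mathbf 1_a$ with $x_a\ge1$. There are at least $t$ such vectors, so
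$$\Pr[B_x]\le n(1-1/n)^t\le ne^{-t/n}\le\frac1{3q^2}.$$
For $y\ne x$, the events $B_x$ and $B_y$ depend on a common vector only if $y=x-\mathbf 1_a+\mathbf 1_{a'}$ for some $a\ne a'$. We can therefore take $\Delta=q(q-1)$. Then $ep(\Delta+1)\le e/3<1$, so some labeling avoids every $B_x$. ∎

**Proof of Lemma 4.4.** It suffices to consider $S'=S\cup\{o\}$. Clearly $\operatorname{top}(S')\ge\operatorname{top}(S)$, so we only need $f_i(S')\ge f_i(S)$.

If $x(S')\ne x(S)$, then $b(S')=b(S)+1$, and
$$f_i(S')\ge b(S)+1\ge f_i(S).$$
If $x(S')=x(S)$, the two bundles have the same base level and label. One remainder modulo $K$ has increased by one and the others are unchanged, so $d(S')\le d(S)$. The claim follows from (1). ∎

**Proof of Lemma 4.5.** Write $x=x(S)$ and $v=\chi(x)$. By Lemma 4.1, choose an observer $i$ of $j$ with $p_v(i)=0$ or $p_v(i)<p_v(j)$.

In each case below, we select a kind $a$ of which $S$ has at least $k+1$ chores. We let $T$ consist of $k$ of them, avoiding the top chore of $S$. Then $\operatorname{top}(S\setminus T)=\operatorname{top}(S)$, so it remains to show $f_j(S\setminus T)\ge f_i(S)$.

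**Case 1: $f_i(S)=b(S)$.** Since $x$ is wide, Lemma 4.3 gives a kind $a$ with $x_a\ge1$ and $\chi(x-\mathbf 1_a)=j$. The bundle $S$ has $s_a\ge Kx_a\ge k+1$ chores of this kind.

If $x(S\setminus T)=x$, then $f_j(S\setminus T)\ge b(S)$, as required. Otherwise, since $k<K$, we have $x(S\setminus T)=x-\mathbf 1_a$. So $S\setminus T$ has label $j$ and base level $b(S)-1$. Its remainder in kind $a$ is
$$s_a-k-K(x_a-1)\ge K-k.$$
Hence $d(S\setminus T)\le k=k\,p_j(j)$, and (1) gives $f_j(S\setminus T)=b(S)$.

**Case 2: $f_i(S)=b(S)+1$.** Now $1\le d(S)\le k\,p_v(i)$, so $p_v(i)\ne0$. By the choice of $i$, we have $p_v(i)<p_v(j)\le n$.

Let $a$ be a kind with the largest remainder in $S$. That remainder is
$$K-d(S)\ge K-k(n-1)=k+1.$$
Removing $T$ therefore preserves the block vector, and with it the base level and the label $v$. Moreover,
$$d(S\setminus T)\le d(S)+k\le k\,(p_v(i)+1)\le k\,p_v(j).$$
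By (1), $f_j(S\setminus T)=b(S)+1$. ∎

**Proof of Proposition 4.6.** Let $X$ be admissible. We first show that
$$b(X_j)\ge b(X_i)-2\qquad\text{for every }(i,j)\in E.\tag{3}$$
This is immediate if $b(X_i)=0$. Otherwise, $X_i$ has at least $K$ chores of some kind. Let $T$ consist of $k$ of them. Removing $T$ breaks at most one block, so (1) and (2) give
$$b(X_i)-1\le f_i(X_i\setminus T)\le f_i(X_j)\le b(X_j)+1,$$
which proves (3).

Suppose for contradiction that $b(X_u)\ge tq+2n$ for some agent $u$. Let $H$ be a terminal component reachable from $u$. Every $j\in H$ is reachable from $u$ by a path with at most $n-1$ arcs. By (3), $b(X_j)\ge tq$, so $X_j$ is wide.

For each $j\in H$, apply Lemma 4.5 to $X_j$. This gives an observer $\pi(j)\in H$ and a set $T_j\subseteq X_j$ of $k$ chores with
$$w_j:=\sigma_j(X_j\setminus T_j)\ge\sigma_{\pi(j)}(X_j).\tag{4}$$
The second coordinate of $w_j$ is $\operatorname{top}(X_j)$. The bundles in $H$ are nonempty and disjoint, so the pairs $w_j$ are distinct.

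Now apply (2) to the arc $(\pi(j),j)$ and the set $T_{\pi(j)}$. Together with (4), this gives
$$w_{\pi(j)}\le\sigma_{\pi(j)}(X_j)\le w_j.$$
Since $\pi(j)\ne j$, we have $w_{\pi(j)}<w_j$ for every $j\in H$. This is impossible for the agent $j\in H$ with the least $w_j$.

Thus $b(X_u)<tq+2n$ for every agent $u$. Each kind contributes fewer than $K$ chores outside complete blocks, and $q\ge2n$, so
$$|X_u|<K\,b(X_u)+Kq<K(tq+2n+q)\le Kq(t+2).\qquad∎$$

**Proof of Lemma 4.7.** Sort the subsets of $M$ by increasing $\sigma$. Break ties by increasing size, and then arbitrarily. Let $\rho(S)\in\{0,\dots,2^m-1\}$ be the position of $S$. Then $\rho(\varnothing)=0$, and $\rho(S)>\rho(S')$ whenever $S\supsetneq S'$ or $\sigma(S)>\sigma(S')$. It suffices to prove both inequalities whenever $\rho(S)>\rho(S')$. This also shows that all marginal costs are positive.

*Weighted coverage.* For each $U\subseteq M$, create a feature of weight $2^{-\rho(U)}$, covered by exactly the chores outside $U$. Let $c$ be the resulting coverage function. The weight left uncovered by $S$ is
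$$\omega(S)=\sum_{U\supseteq S}2^{-\rho(U)}.$$
The ranks in this sum are distinct, and the smallest is $\rho(S)$. Hence $2^{-\rho(S)}\le\omega(S)<2^{1-\rho(S)}$. If $\rho(S)>\rho(S')$, then $\omega(S)<\omega(S')$, and so $c(S)>c(S')$.

*Supermodular.* Let $\beta=\alpha+1\ge2$ and $c'(S)=\beta^{\rho(S)}-1$. If $\rho(S)>\rho(S')$, then
$$c'(S)\ge\beta\,c'(S')+\beta-1>\alpha\,c'(S').$$
The supermodular inequality is an equality for nested sets. If neither of $S,T$ contains the other, then $\rho(S\cup T)$ exceeds both $\rho(S)$ and $\rho(T)$. Since $\beta\ge2$, we get $\beta^{\rho(S\cup T)}\ge\beta^{\rho(S)}+\beta^{\rho(T)}$. It follows that $c'(S\cup T)+c'(S\cap T)\ge c'(S)+c'(T)$. ∎

**Proof of Theorem 1.1(b).** Since no terminal component has a hub, $n\ge3$. Put $z=n/\varepsilon\ge3$, and use the instance of Section 4.2 with
$$q=\lceil 20\,nz\ln z\rceil.$$
Then $2n\le q\le40z^3$, so
$$\ln(3nq^2)\le\ln(4800z^7)\le16\ln z.$$
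Hence $t+2\le16n\ln z+3\le17n\ln z$, and
$$n(t+2)\le17n^2\ln z\le\varepsilon q.\tag{5}$$
The number of chores is $m=(kn+1)q^2=O(kn^5\varepsilon^{-2}\log^2(n/\varepsilon))$.

By Lemma 4.4, we can apply Lemma 4.7 to each $\sigma_i$. This gives weighted coverage costs $c_i$ and supermodular costs $c'_i$. If a partial allocation violates (2) on an arc $(i,j)$ with a set $T$, then
$$c_i(X_i\setminus T)>c_i(X_j)\qquad\text{and}\qquad c'_i(X_i\setminus T)>\alpha\,c'_i(X_j).$$
So every partial $G$-EF$k$X allocation for the costs $c_i$ is admissible, as is every partial $\alpha$-approximate $G$-EF$k$X allocation for the costs $c'_i$. By Proposition 4.6 and (5), any such allocation assigns fewer than
$$nKq(t+2)\le\varepsilon Kq^2=\varepsilon m$$
chores. ∎
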